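# The optimal rate for feasible primal values with dual gradient and subgradient steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $f(x)+g(\mathcal Ax)$ with $f$ strongly convex and $g$ convex, assuming a bounded Lagrange multiplier and bounded subgradients on the feasible set. The fast dual proximal gradient method and subgradient projection each yield a feasible point with objective error $O(1/N)$ after $N$ steps. We determine, within a factor of 12, the dimension-free minimax error of deterministic methods that take $k$ dual steps and $m$ subgradient steps in any order. For $k\to\infty$ and $m=o(k^2)$ it has order $1/(k\sqrt{m+1})$, and we find its exact leading constant. With dual steps alone, the bound of Beck and Teboulle can therefore be improved asymptotically by a factor of two and no more. With $N$ steps of both kinds, the optimal rate is $N^{-3/2}$.

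**Keywords:** Dual-based methods; Subgradient methods; Oracle complexity; Lower bounds

## 1. Introduction

This paper determines how far one can improve the primal function value guarantee for the fast dual proximal gradient method (FDPG) of Beck and Teboulle [2]. Let $H=f+g\circ\mathcal A$ have domain $X$ and optimal value $H^*$. Theorem 4.3 of [2] states that the projected primal iterates of FDPG satisfy
$$H(P_X(x_k))-H^*\le \frac{2\gamma aR}{\sigma k}.\tag{1.1}$$
Here $\sigma$ is the strong convexity parameter of $f$, $a$ bounds $\|\mathcal A\|$, $R$ bounds the initial distance to a dual solution, and $\gamma$ bounds subgradients of $H$ on $X$. Beck and Teboulle set (1.1) against an $O(\ln m/m)$ estimate for $m$ steps of subgradient projection.

The logarithm can be removed [9], and the order $1/m$ is optimal for subgradient methods [11]. Faster rates for dual methods have required further assumptions or weaker conclusions. Kim and Fessler [7] obtain $O(k^{-3/2})$ when $g$ is Lipschitz. Primal averaging gives $O(k^{-2})$ for the objective and the constraint violation, at a point that need not be feasible [10,14]. As for lower bounds, Ouyang and Xu [13] prove $\Omega(1/k)$ for the distance to the solution and $\Omega(1/k^2)$ for the duality gap, when $\mathcal A$ is accessed through products. The exact lower bounds of [4,5] concern what is here the dual objective. These results leave the optimal order in (1.1) between $k^{-1}$ and $k^{-2}$, and we know of no matching bounds for methods that use both kinds of steps.

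We show that the best worst-case error of a deterministic method with $k$ dual steps and $m$ subgradient steps, in unrestricted dimension, is within absolute constant factors of
$$\min\left\{\frac{\gamma aR}{\sigma k\sqrt{m+1}},\ \frac{\gamma^2}{\sigma(m+1)}\right\}.$$
The first expression is asymptotically exact, with constant one, when $k\to\infty$ and $m=o(k^2)$. The lower bound holds even if $g$, $\mathcal A$ and $X$ are fully known. It has three consequences.

- With dual steps alone, (1.1) is asymptotically twice the best possible guarantee. No averaging or choice of momentum improves its order.
- With $N$ steps in total, the optimal order is $N^{-3/2}$. Among fixed divisions of the budget, it is asymptotically best to take $2N/3$ dual steps followed by $N/3$ subgradient steps.
- If the two phases are run in the opposite order, the rate stays at $1/N$.

Proximal steps on $f$ change neither the order $1/k$ nor the order $N^{-3/2}$. We also determine, in terms of an exact penalty constant, when the order $k^{-2}$ takes over.

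**Outline.** Section 2 sets up the model. Section 3 gives a method attaining the upper bound, and Section 4 proves the lower bounds, which are the main contribution.

## 2. The optimization model and examples

Let $\mathbb E,\mathbb V$ be Euclidean spaces, let $\mathcal A:\mathbb E\to\mathbb V$ be linear, and let $f,g$ be proper, closed and convex. The problem is
$$\text{(P)}\qquad \min_x\ H(x)\equiv f(x)+g(\mathcal Ax),$$
with feasible set $X=\operatorname{dom}H$. Fix $\sigma,a,R,\gamma>0$. The class $\mathcal P$ consists of the problems, in all finite dimensions, with the following properties.

**(A1)** $f$ is $\sigma$-strongly convex and $\|\mathcal A\|\le a$.

**(A2)** There are $x^*,y^*$ with $\mathcal A^Ty^*\in\partial f(x^*)$, $-y^*\in\partial g(\mathcal Ax^*)$ and $\|y^*\|\le R$.

**(A3)** $X$ is closed, and the problem comes with a selection $H'(x)\in\partial H(x)$ such that $\|H'(x)\|\le\gamma$ for all $x\in X$.

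By (A2), $x^*$ solves (P) and $y^*$ solves its dual. A dual starting point $y_0\ne0$ is reduced to $0$ by passing to $f-\langle\mathcal A^Ty_0,\cdot\rangle$ and $g+\langle y_0,\cdot\rangle$. In [2], $\gamma$ is defined as a bound on all subgradients of $H$. Since $\partial H$ is surjective, we use (A3), which is what the proofs there require.

A method learns about $f$ in two ways.

- A *dual call* at $p\in\mathbb E$ returns $f^*(p)$ and $\nabla f^*(p)=\operatorname{argmax}_x\{\langle p,x\rangle-f(x)\}$.
- A *primal call* at $x\in X$ returns $H(x)$ and $H'(x)$.

A *$(k,m)$-method* is a deterministic procedure that knows $g,\mathcal A,X$ and the four parameters. It makes at most $k$ dual calls and $m$ primal calls, at points and in an order chosen adaptively, and returns $\hat x\in X$. Its error is $H(\hat x)-H^*$. The minimax error is
$$\mathcal E(k,m)=\inf_{(k,m)\text{-methods}}\ \sup_{\mathcal P}\ \bigl(H(\hat x)-H^*\bigr).$$

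**Example 2.1** (*Dual methods*). FDPG followed by a projection onto $X$ is a $(k,0)$-method. So are its variants with other momentum rules, restarts or averaging.

**Example 2.2** (*Primal methods*). Subgradient projection and bundle methods are $(0,m)$-methods.

We use the FISTA sequence [1], given by $t_0=0$ and $t_i=\frac12\bigl(1+\sqrt{1+4t_{i-1}^2}\bigr)$. It satisfies
$$t_i^2-t_i=t_{i-1}^2,\qquad \sum_{i=1}^kt_i=t_k^2,\qquad k+1\le 2t_k\le 2k\ \ (k\ge1),\qquad \frac{2t_k}{k}\to1 .$$
Put
$$\rho_k=\frac{aR}{2\sigma t_k}\quad(k\ge1),\qquad \rho_0=\infty .$$
Replacing $(f,g,\mathcal A)$ by $(f/\sigma,\ g(a\,\cdot)/\sigma,\ \mathcal A/a)$ divides $H$ and $\gamma$ by $\sigma$, multiplies dual vectors and $R$ by $a/\sigma$, and preserves $\rho_k$. **In all proofs we therefore take $\sigma=a=1$.**

## 3. A two-phase method

### 3.1. The algorithm

The dual phase locates $x^*$ within distance $\rho_k$, and the primal phase starts from that estimate. FDPG would already give the right order in the first phase. The following recursion also gives the best constant.

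> **The Dual-then-Primal Method**
>
> **Input:** $k\ge1$, $m\ge0$, $L=a^2/\sigma$, $y_0=z_0=0$.
>
> **Phase I.** For $i=1,\dots,k$ compute
> $$\begin{aligned}
> w_i&=(1-1/t_i)\,y_{i-1}+z_{i-1}/t_i, & u_i&=\nabla f^*(\mathcal A^Tw_i),\\
> v_i&=\operatorname{prox}_{\frac{L}{2t_i}g}\Bigl(\mathcal Au_i-\tfrac{L}{2t_i}z_{i-1}\Bigr), & r_i&=\mathcal Au_i-v_i,\\
> y_i&=w_i-r_i/L, & z_i&=z_{i-1}-2t_ir_i/L .
> \end{aligned}$$
> Set $c_i=u_i-\mathcal A^Tr_i/a^2$ and $\bar c_k=\frac12c_k+\frac1{2t_k^2}\sum_{i=1}^kt_ic_i$.
>
> **Phase II.** Let $x_1=P_X(\bar c_k)$ and $\tau=\rho_k/(\gamma\sqrt{m+1})$. For $i=1,\dots,m$ compute $x_{i+1}=P_X(x_i-\tau H'(x_i))$.
>
> **Output:** $\hat x=\frac1{m+1}\sum_{i=1}^{m+1}x_i$.

**Remark 3.1.** The dual recursion and the potential $V_i$ below are those of Prox-ITEM [15] with its strong convexity parameter set to zero, a proximal form of the optimized gradient method [6]. We add the primal estimate $\bar c_k$. Concatenating methods to multiply their rates is a known device; see, e.g., [8].

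### 3.2. Rate of convergence

**Lemma 3.1.** *Under (A1) and (A2), $\|\bar c_k-x^*\|\le\rho_k$ for all $k\ge1$.*

**Proof.** By (A2), the convex functions
$$\begin{aligned}F(y)&=f^*(\mathcal A^Ty)-f^*(\mathcal A^Ty^*)-\langle\mathcal Ax^*,y-y^*\rangle,\\ G(y)&=g^*(-y)-g^*(-y^*)+\langle\mathcal Ax^*,y-y^*\rangle\end{aligned}$$
are nonnegative and vanish at $y^*$. Write $F_i=F(w_i)$, $G_i=G(z_i)$ and
$$\xi_i=u_i-x^*,\qquad p_i=\mathcal A\xi_i=\nabla F(w_i),\qquad s_i=\mathcal Ax^*-v_i .$$
Then $r_i=p_i+s_i$. The proximal step gives $-z_i\in\partial g(v_i)$, so $s_i\in\partial G(z_i)$.

Since $\nabla f^*$ is 1-Lipschitz, [12, Theorem 2.1.5] gives
$$f^*(q')\ge f^*(q)+\langle\nabla f^*(q),q'-q\rangle+\tfrac12\|\nabla f^*(q')-\nabla f^*(q)\|^2\quad\text{for all }q,q'.$$
Together with $\|\mathcal A\|\le1$, this yields
$$\|\xi_i\|^2\le 2F_i\le2\langle p_i,w_i-y^*\rangle-\|\xi_i\|^2,\tag{3.1}$$
$$2F_i-2F_{i-1}\le2\langle p_i,w_i-w_{i-1}\rangle-\|p_i-p_{i-1}\|^2\qquad(i\ge2).\tag{3.2}$$
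Below, terms multiplied by $t_0=0$ are omitted. Add $t_i$ times the right inequality of (3.1) to $t_{i-1}^2$ times (3.2). As $t_i^2w_i-t_{i-1}^2w_{i-1}=t_iz_{i-1}-t_{i-1}^2r_{i-1}$, we get
$$\begin{aligned}2t_i^2F_i-2t_{i-1}^2F_{i-1}\le{}&2t_i\langle p_i,z_{i-1}-y^*\rangle-t_i\|\xi_i\|^2\\&-t_{i-1}^2\bigl(\|p_i\|^2+\|p_{i-1}\|^2+2\langle p_i,s_{i-1}\rangle\bigr).\end{aligned}\tag{3.3}$$
Next, take squared norms in $z_i-y^*+2t_is_i=z_{i-1}-y^*-2t_ip_i$ and use $\langle s_i,z_i-y^*\rangle\ge G_i$:
$$\begin{aligned}\tfrac12\|z_i-y^*\|^2-\tfrac12\|z_{i-1}-y^*\|^2\le{}&-2t_i\langle p_i,z_{i-1}-y^*\rangle\\&+2t_i^2(\|p_i\|^2-\|s_i\|^2)-2t_iG_i.\end{aligned}\tag{3.4}$$
For $i\ge2$, the subgradient inequality at $z_{i-1}$ and $G_{i-1}\ge0$ give $G_i\ge-2t_i\langle s_{i-1},p_i+s_i\rangle$. Multiplying by $t_{i-1}^2/t_i=t_i-1$, we obtain
$$-2t_{i-1}^2\langle p_i,s_{i-1}\rangle\le(t_i-1)G_i+t_{i-1}^2(\|s_i\|^2+\|s_{i-1}\|^2).\tag{3.5}$$
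Define
$$V_i=t_i^2(2F_i-\|p_i\|^2+\|s_i\|^2)+\tfrac12\|z_i-y^*\|^2,\qquad E_i=\|\xi_i\|^2-\|p_i\|^2+\|s_i\|^2 .$$
Inequalities (3.3)–(3.5) give $V_i-V_{i-1}\le-t_iE_i$. Also $V_0\le R^2/2$, and $V_k\ge t_k^2E_k$ by (3.1). Hence
$$t_k^2E_k+\sum_{i=1}^k t_iE_i\le R^2/2.$$
Finally,
$$\|c_i-x^*\|^2=\|\xi_i-\mathcal A^Tr_i\|^2\le\|\xi_i\|^2-2\langle p_i,r_i\rangle+\|r_i\|^2=E_i,$$
so Jensen's inequality gives $\|\bar c_k-x^*\|^2\le R^2/(4t_k^2)$. □

**Theorem 3.1.** *For all $k,m\ge0$,*
$$\mathcal E(k,m)\le U(k,m):=\min\left\{\frac{\gamma\rho_k}{\sqrt{m+1}},\ \frac{2\gamma^2}{\sigma(m+1)}\right\}.$$
*For $k\ge1$, the dual-then-primal method guarantees the first bound.*

**Proof.** Let $D_i=\|x_i-x^*\|^2$. By nonexpansiveness of $P_X$ and strong convexity, a projected subgradient step of size $\tau_i$ satisfies
$$H(x_i)-H^*\le\frac{(1-\tau_i)D_i-D_{i+1}}{2\tau_i}+\frac{\tau_i\gamma^2}{2}.\tag{3.6}$$
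We use this for $i\le m+1$; the last step is not actually computed. With $\tau_i=\tau$ and $D_1\le\rho_k^2$, averaging (3.6) gives the first bound.

For the second, follow [9]. Start anywhere in $X$, take $\tau_i=2/(i+1)$, multiply (3.6) by $i$ and sum. This gives $\sum_i i(H(x_i)-H^*)\le(m+1)\gamma^2$. The average with weights proportional to $i$ thus has error at most $2\gamma^2/(m+2)$. □

## 4. Lower bound analysis

Our hard problems have a linear equality constraint. Every dual answer will lie on a face of $\operatorname{dom}f$ that narrowly misses $X$. A nonsmooth term, active on $X$, reveals nothing new on this face, so it can be explored only by primal calls.

### 4.1. A family of hard problems

Let $b_1,\dots,b_k\in\mathbb R^d$ be orthonormal, let $\eta_1,\dots,\eta_k>0$, and let $\omega_1\ge\dots\ge\omega_k\ge\omega_{k+1}=0$. Consider the simplex
$$S=\operatorname{conv}\{0,\eta_1b_1,\dots,\eta_kb_k\}.$$
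For $v=\sum_i\lambda_i\eta_ib_i\in S$, define the linear functions
$$\phi(v)=-\sum_i\omega_i\lambda_i,\qquad\lambda(v)=\sum_i\lambda_i\in[0,1].$$

**Lemma 4.1.** *Let $1\le j\le k$ and $\kappa>0$. Suppose that $\omega_j\ge\omega_{j+1}+\kappa\eta_j^2$ and $q\perp b_j,\dots,b_k$. Then the minimizer $\bar v$ of $\phi(v)+\frac\kappa2\|v\|^2-\langle q,v\rangle$ over $S$ lies in $S_j=\operatorname{conv}\{\eta_1b_1,\dots,\eta_jb_j\}$. In particular, $\lambda(\bar v)=1$, and $\bar v$ and the minimal value are determined by $q$, $\kappa$ and $(b_i,\eta_i,\omega_i)_{i\le j}$.*

**Proof.** Let $\bar v$ be the minimizer over $S_j$, and put $\Lambda(v)=\phi(v)+\langle\kappa\bar v-q,v\rangle$. By optimality, $\Lambda\ge\Lambda(\bar v)$ on $S_j$. In particular,
$$\Lambda(\bar v)\le\Lambda(\eta_jb_j)\le-\omega_j+\kappa\eta_j^2\le-\omega_{j+1}.$$
At the vertices of $S$ outside $S_j$, the values of $\Lambda$ are $-\omega_{j+1},\dots,-\omega_{k+1}$, all at least $-\omega_{j+1}$. Thus $\Lambda\ge\Lambda(\bar v)$ on $S$, which is the optimality condition over $S$. □

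Fix integers $k\ge0$ and $0\le m_0\le m$, and put $n=m+1$ and $d=2(k+n)$. Choose $\alpha,\beta>0$ with
$$n\alpha\le\beta,\qquad\beta+\sqrt n\,\alpha\le\gamma,\qquad(n-m_0)\alpha^2\le\rho_k^2.\tag{4.1}$$
For $k\ge1$, define $h_0,\dots,h_k$ and the parameters of the simplex by
$$h_k=\rho_k^2,\qquad h_i=\Bigl(1-\frac1{2t_i}\Bigr)h_{i-1},\qquad\eta_i^2=\frac{h_{i-1}}{2t_i},\qquad\omega_i=h_{i-1}-h_k.\tag{4.2}$$
Then $\omega_i-\omega_{i+1}=\eta_i^2$. For $k=0$, take $S=\{0\}$.

Let $e_1,\dots,e_n\in\mathbb R^d$ be orthonormal, and let $B$ be the closed ball of radius $\sqrt n\,\alpha$ about $0$. Put
$$\pi_i(x,\lambda)=\begin{cases}\alpha-\langle e_i,x\rangle,&i\le m_0,\\ \alpha(1-\lambda)-\langle e_i,x\rangle,&i>m_0,\end{cases}\qquad\psi_l=\beta\max\{0,\pi_1,\dots,\pi_l\}.$$
The problem has $\mathbb E=\mathbb R^d\times\mathbb R^d$, $\mathcal A(x,v)=v$, $g=\delta_{\{0\}}$ (the indicator of the origin), and
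$$f(x,v)=\tfrac12\|x\|^2+\tfrac12\|v\|^2+\phi(v)+\psi_n(x,\lambda(v))\quad\text{on }B\times S,\tag{4.3}$$
with $f=+\infty$ elsewhere. Its feasible set $X=B\times\{0\}$ does not depend on the vectors $e_i,b_i$. Set $H'(x,0)=(x,0)$ if all $\pi_i(x,0)$ are negative. Otherwise set $H'(x,0)=(x-\beta e_i,0)$, where $i$ is the least index maximizing $\pi_i(x,0)$.

**Lemma 4.2.** *Let $\sigma=a=1$ and assume (4.1). Every problem (4.3) belongs to $\mathcal P$. For each $(k,m)$-method that makes no dual call before its $m_0$th primal call, one of these problems forces an error of at least $\beta\alpha-n\alpha^2/2$.*

**Proof.** *Membership in $\mathcal P$.* Property (A1) is clear, and (A3) follows from (4.1). Put
$$x^\circ=\alpha\sum_{i=1}^ne_i,\qquad y^*=-\sum_{i=1}^k\frac{h_{i-1}}{\eta_i}\,b_i .$$
If $k=0$, then $y^*=0$. Otherwise (4.2) gives
$$\|y^*\|^2=\sum_{i=1}^k2t_ih_{i-1}=\sum_{i=1}^k\bigl(4t_i^2h_i-4t_{i-1}^2h_{i-1}\bigr)=4t_k^2\rho_k^2=R^2.$$
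Because $\beta\ge n\alpha$,
$$\psi_n(x,\lambda)\ge\alpha\sum_i\pi_i(x,\lambda)=n\alpha^2-(n-m_0)\alpha^2\lambda-\langle x^\circ,x\rangle .$$
Also $\frac12\|x\|^2-\langle x^\circ,x\rangle\ge-n\alpha^2/2$. Hence, on $B\times S$,
$$f(x,v)\ge\frac{n\alpha^2}2-\sum_{i=1}^k\lambda_i(\omega_i+h_k)=f(x^\circ,0)+\langle y^*,v\rangle .$$
Thus (A2) holds with $x^*=(x^\circ,0)$, and $H^*=n\alpha^2/2$.

*The adversary.* We choose the vectors during the run. At the $l$th primal call, choose $e_l$ orthogonal to the earlier $e_i$ and to the first blocks of all queries so far, including the current one. At the $j$th dual call, choose $b_j$ in the same way using the second blocks. When the method stops, choose the remaining vectors likewise, treating the output as one more query. The dimension is large enough for these choices. It remains to show that each answer is determined by the vectors chosen up to that call.

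At the $l$th primal query $(x,0)$ we have $\pi_l(x,0)=\dots=\pi_n(x,0)=\alpha$. Both $H(x,0)$ and $H'(x,0)$ are therefore determined by $e_1,\dots,e_l$.

Suppose that the $j$th dual query $(p,q)$ comes after $l\ge m_0$ primal calls. On $B\times S$,
$$f(x,v)\ge\bigl[\tfrac12\|x\|^2+\psi_l(x,1)\bigr]+\bigl[\tfrac12\|v\|^2+\phi(v)\bigr].\tag{4.4}$$
Let $(\bar x,\bar v)$ minimize the right side minus $\langle p,x\rangle+\langle q,v\rangle$ over $B\times S$. By Lemma 4.1 with $\kappa=1$, this minimizer and its value are determined by the vectors already chosen, and $\lambda(\bar v)=1$.

Projecting $x$ onto $\operatorname{span}\{p,e_1,\dots,e_l\}$ keeps it in $B$ and does not increase this objective. By uniqueness, $\bar x$ lies in that span, so $\pi_i(\bar x,1)=0$ for $i>l$. Therefore (4.4) is an equality at $(\bar x,\bar v)$. It follows that $\nabla f^*(p,q)=(\bar x,\bar v)$, and that $f^*(p,q)$ is determined as well.

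*The error.* The output $(\hat x,0)$ satisfies $\langle e_n,\hat x\rangle=0$. Hence $H(\hat x,0)\ge\beta\alpha$. □

**Remark 4.1.** The simplex with weights (4.2) is adapted, in conjugate form, from Drori's hard smooth function [4]. The maximum of coordinates and the adaptive choice of directions go back to Nemirovsky and Yudin [11]. The new ingredient is their coupling through $\lambda(v)$, which keeps each oracle from advancing along the other's directions.

**Remark 4.2.** The hard problem can be made to satisfy the relative interior condition of [2]. Write $f=\frac12\|\cdot\|^2+f_0$ and replace $f_0$ by $\min_{v'}\{f_0(x,v')+K\|v-v'\|\}$, whose domain is $B\times\mathbb R^d$. Wherever $f_0$ has a subgradient with second block of norm at most $K$, the value and that subgradient are preserved. For large $K$, the function $H$, the multiplier $y^*$ and the finitely many answers of the run are thus unchanged.

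### 4.2. The minimax error

**Theorem 4.1.** *Let $0\le m_0\le m$ and $0<\alpha\le\rho_k/\sqrt{m+1-m_0}$. Every $(k,m)$-method that makes no dual call before its $m_0$th primal call has worst-case error on $\mathcal P$ at least*
$$\gamma\alpha-\tfrac32\sigma(m+1)\alpha^2.\tag{4.5}$$
*In particular, its worst-case error is at least*
$$\min\left\{\frac{\gamma\rho_k}{2\sqrt{m+1-m_0}},\ \frac{\gamma^2}{6\sigma(m+1)}\right\}.\tag{4.6}$$
*For $m_0=0$ there is no restriction on the method.*

**Proof.** Let $n=m+1$. Expression (4.5) is largest at $\alpha=\gamma/(3n)$, so we may assume $\alpha\le\gamma/(3n)$. Then $\beta=\gamma-n\alpha$ satisfies (4.1), and Lemma 4.2 gives (4.5). For $\alpha=\min\{\rho_k/\sqrt{n-m_0},\ \gamma/(3n)\}$, expression (4.5) is at least $\gamma\alpha/2$, which is (4.6). □

**Corollary 4.1.** *The following hold, with $\sigma,a,R,\gamma$ fixed in the asymptotic statements.*

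*(a) For all $k,m\ge0$, $\ U(k,m)/12\le\mathcal E(k,m)\le U(k,m)$.*

*(b) For all $k\ge1$ and $m\ge0$,*
$$\frac{\gamma\rho_k}{\sqrt{m+1}}-\frac32\sigma\rho_k^2\le\mathcal E(k,m)\le\frac{\gamma\rho_k}{\sqrt{m+1}}.$$
*Thus $\mathcal E(k,m)\sim\gamma aR/(\sigma k\sqrt{m+1})$ as $k\to\infty$ with $m=o(k^2)$.*

*(c) As $N\to\infty$,*
$$\min_{k+m=N}\mathcal E(k,m)\sim\frac{3\sqrt3}{2}\,\frac{\gamma aR}{\sigma N^{3/2}}.$$

*(d) A method that makes $m$ primal calls followed by $N-m$ dual calls has worst-case error $\Omega(1/N)$, uniformly in $m$.*

**Proof.** Parts (a) and (b) follow from Theorem 3.1 and Theorem 4.1 with $m_0=0$. Part (d) is (4.6) with $m_0=m$.

For (c), let $\alpha_N=\min_{k+m=N}\rho_k/\sqrt{m+1}$. Since $2t_k/k\to1$ and $k\sqrt{N-k}$ is largest at $k=2N/3$, we have $\alpha_N\sim\frac{3\sqrt3}2RN^{-3/2}$. Theorem 3.1 gives the upper bound $\gamma\alpha_N$. For every division of $N$, (4.5) gives the lower bound $\gamma\alpha_N-\frac32(N+1)\alpha_N^2=\gamma\alpha_N-O(N^{-2})$. □

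A method that divides $N$ calls adaptively is an $(N,N)$-method, so it cannot beat the order $N^{-3/2}$ either.

**Remark 4.3.** Lemma 3.1 is exactly optimal for every $k\ge1$ under (A1) and (A2). In (4.3) take $m=0$, $\alpha=\beta=\rho_k$ and $\gamma=2\rho_k$. Any deterministic estimate based on $k$ dual calls is made orthogonal to $x^*=(\rho_ke_1,0)$, so its distance from $x^*$ is at least $\rho_k$.

### 4.3. Stronger oracles

Splitting schemes such as that of Chambolle and Pock [3] use proximal maps of $f$. A *proximal call* takes $p\in\mathbb E$ and $\mu\ge0$, and returns the minimizer and minimal value of $f+\frac\mu2\|\cdot\|^2-\langle p,\cdot\rangle$. This includes dual calls and proximal maps with any stepsize.

**Theorem 4.2.** *Consider deterministic methods that know $g,\mathcal A,X$ and return a point of $X$.*

*(a) Let $k\ge\max\{m+1,\ 2a^2R^2/\gamma^2\}$. With at most $k$ proximal calls and $m$ primal calls, the worst-case error on $\mathcal P$ is at least*
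$$\frac{\gamma aR}{17\,\sigma k\sqrt{m+1}}.$$

*(b) Allow also calls that return the value of $f$ and a subgradient, from a selection fixed with the problem, at any point of $\operatorname{dom}f$. If $N+1\ge a^2R^2/\gamma^2$, the worst-case error on $\mathcal P$ after $N$ calls in total is at least $\gamma aR/(8\sigma(N+1)^{3/2})$.*

**Proof.** (a) Put
$$s=\lceil k/(m+1)\rceil,\qquad n=k+(m+1)s,\qquad d=3n,\qquad\alpha=\frac R{2n^{3/2}}.$$
Then $2k\le n\le3k$ and $s\ge n/(2m+2)$. Let $e_1,\dots,e_n\in\mathbb R^d$ be orthonormal, and let $B$ be the ball of radius $\sqrt n\,\alpha$. Take disjoint index sets $I_1,\dots,I_{m+1}$ of size $s$, and put $\bar e_l=s^{-1/2}\sum_{i\in I_l}e_i$. Define
$$\begin{aligned}
\ell_i(x,z)&=\alpha-\langle e_i,x+z\rangle-2\sum_{i'<i}\langle e_{i'},z\rangle,\qquad \chi=n\alpha\max\{0,\ell_1,\dots,\ell_n\},\\
\psi(x,\lambda)&=\frac\gamma2\max\Bigl\{0,\ \max_l\bigl(\sqrt s\,\alpha-\langle\bar e_l,x\rangle\bigr)-2\sqrt n\,\alpha\lambda\Bigr\}.
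\end{aligned}$$
Note that $\psi\ge0$ and that $\psi(\cdot,1)=0$ on $B$. Take $\mathcal A(x,z,v)=(z,v)$, $g=\delta_{\{0\}}$ and
$$f(x,z,v)=\tfrac12\|(x,z,v)\|^2+\chi(x,z)+\phi(v)+\psi(x,\lambda(v))$$
with domain $B\times\mathbb R^d\times S$. The selection $H'$ has zero $z$- and $v$-blocks, and uses the first active piece in each maximum.

The adversary chooses the $e_i$ in order. Each is orthogonal to its predecessors and to the $x$- and $z$-blocks of all queries so far, including the current one.

- At the $l$th primal call it chooses the next $s$ vectors, whose indices form $I_l$.
- At the $j$th proximal call, with $\kappa_j=1+\mu_j$, it chooses one vector $e_i$, and chooses $b_j$ as before using the $v$-blocks. It sets $\omega_j=2\kappa_j\eta_j^2$, with $\eta_j>0$ so small that $\omega_j/\eta_j\le R/\sqrt{2k}$ and, if $j>1$, $\omega_j\le\omega_{j-1}/2$.

The remaining data are chosen after the output by the same rules, with $\kappa_j=1$ and the output counted as a query. Then $\omega_j\ge\omega_{j+1}+\kappa_j\eta_j^2$ for all $j$.

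At a primal query, every piece of $\chi$ or $\psi$ not yet chosen ties with an earlier piece that has just been chosen. The answer is therefore determined.

Consider a proximal query $(p,p',q)$ with $\kappa=1+\mu$, at which $e_l$ is chosen. Deleting $\psi$ and the pieces $\ell_i$, $i>l$, gives a minorant of $f$. Let $(\bar x,\bar z,\bar v)$ be the answer for this minorant. By Lemma 4.1, it and its value are determined by the data already chosen, and $\lambda(\bar v)=1$. Hence $\psi$ vanishes there. The optimality conditions give $\nu\ge0$ and $\theta_i\ge0$ with
$$(\kappa+\nu)\bar x=p+\sum_{i\le l}\theta_ie_i,\qquad\kappa\bar z=p'+\sum_{i\le l}\theta_i\Bigl(e_i+2\sum_{i'<i}e_{i'}\Bigr).$$
For $i>l$, both $\bar x$ and $\bar z$ are thus orthogonal to $e_i$, and
$$\ell_i(\bar x,\bar z)-\ell_l(\bar x,\bar z)=\langle e_l,\bar x-\bar z\rangle=\frac{\theta_l}{\kappa+\nu}-\frac{\theta_l}\kappa\le0.$$
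The minorant therefore equals $f$ at this point, so the answer is correct for $f$.

We now check membership in $\mathcal P$. Since $n\ge4R^2/\gamma^2$,
$$\|H'\|\le\sqrt n\,\alpha+n\alpha+\gamma/2\le R/\sqrt n+\gamma/2\le\gamma .$$
Let $x^\circ=\alpha\sum_ie_i$, so that $f(x^\circ,0,0)=n\alpha^2/2$. From $\chi\ge\alpha\sum_i\ell_i$ and $\psi\ge0$ we get $f(x,z,v)\ge n\alpha^2/2+\langle y^*,(z,v)\rangle$, where
$$y^*=-\Bigl(\alpha\sum_{i=1}^n(2n-2i+1)e_i,\ \sum_{j=1}^k\frac{\omega_j}{\eta_j}b_j\Bigr),\qquad\|y^*\|^2\le\frac43n^3\alpha^2+\frac{R^2}2<R^2.$$
Thus (A1)–(A3) hold and $H^*=n\alpha^2/2$.

The output is orthogonal to $e_i$ for all $i\in I_{m+1}$, so its value is at least $n\alpha^2+\gamma\sqrt s\,\alpha/2$. Its error is at least
$$\frac{\gamma R\sqrt s}{4n^{3/2}}\ge\frac{\gamma R}{4n\sqrt{2(m+1)}}\ge\frac{\gamma R}{17k\sqrt{m+1}}.$$

(b) Take $n=N+1$ and define $d,\alpha,B,\ell_i$ as above, so that $n\alpha\le\gamma/2$. Drop the variable $v$ and use
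$$f(x,z)=\tfrac12\|(x,z)\|^2+\tfrac\gamma2\max\{0,\ell_1,\dots,\ell_n\}\quad\text{on }B\times\mathbb R^d .$$
Here $\|H'\|\le\sqrt n\,\alpha+\gamma/2\le\gamma$. The first block of the vector $y^*$ above is again a multiplier, and $H^*=n\alpha^2/2$.

The adversary chooses $e_l$ at the $l$th call of any kind. Proximal calls are answered as in (a). At any other query we have $\ell_l=\dots=\ell_n$, so the first active piece supplies the answer. The output is orthogonal to $e_n$, and its error is at least $\gamma\alpha/2-n\alpha^2/2\ge\gamma\alpha/4$. □

**Remark 4.4.** Hard functions for proximal oracles, under other performance measures, are constructed in [5]. Theorem 4.2 does not cover exact augmented Lagrangian steps, whose quadratic term involves $\mathcal A$.

### 4.4. Comparison to primal averaging

Averaged FDPG iterates violate the constraint by only $O(1/k^2)$. Whether this improves feasible values depends on the cost of restoring feasibility, which we measure by a constant $\Gamma$ such that
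$$H(P_X(x))\le f(x)+g(z)+\Gamma\|\mathcal Ax-z\|\qquad\text{for all }x,z.\tag{4.7}$$
This holds, for example, if $g$ is $\Gamma$-Lipschitz on $\mathbb V$. Let $\mathcal E_\Gamma(k,m)$ be the minimax error of $(k,m)$-methods over the problems of $\mathcal P$ that satisfy (4.7). Under our normalization, $\Gamma$ scales as $R$ does.

**Theorem 4.3.** *For $\Gamma\ge R$, $k\ge1$ and $m\ge0$, we have $U_\Gamma/64\le\mathcal E_\Gamma(k,m)\le U_\Gamma$, where*
$$U_\Gamma=\min\left\{\frac{\gamma\rho_k}{\sqrt{m+1}},\ \frac{2\gamma^2}{\sigma(m+1)},\ \frac{2\Gamma a^2R}{\sigma t_k^2}\right\}.$$

**Proof.** *Upper bound.* Only the third term is not covered by Theorem 3.1. It follows from the standard averaging argument [10,14], which we include. FDPG starts from $w_1=y_0=0$ and computes
$$u_i=\nabla f^*(\mathcal A^Tw_i),\quad v_i=\operatorname{prox}_g(\mathcal Au_i-w_i),\quad y_i=w_i-\mathcal Au_i+v_i,$$
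and $w_{i+1}=y_i+\frac{t_i-1}{t_{i+1}}(y_i-y_{i-1})$. Let
$$\Phi(y)=f^*(\mathcal A^Ty)+g^*(-y)\ge-H^*,\qquad\Lambda_i(y)=\langle y,\mathcal Au_i-v_i\rangle-f(u_i)-g(v_i)\le\Phi(y).$$
The descent lemma and $-y_i\in\partial g(v_i)$ give, for every $y'$,
$$\Phi(y_i)\le\Lambda_i(y_i)+\tfrac12\|y_i-w_i\|^2=\Lambda_i(y')+\tfrac12\|y'-w_i\|^2-\tfrac12\|y'-y_i\|^2 .$$
Insert $y'=(1-1/t_i)y_{i-1}+y/t_i$, multiply by $t_i^2$ and use $\Lambda_i(y_{i-1})\le\Phi(y_{i-1})$. Since $t_{i+1}w_{i+1}-(t_{i+1}-1)y_i=t_iy_i-(t_i-1)y_{i-1}$, the sum telescopes to
$$t_k^2\Phi(y_k)\le\sum_{i=1}^kt_i\Lambda_i(y)+\tfrac12\|y\|^2 .$$
Let $\bar u,\bar v$ be the averages with weights $t_i/t_k^2$, and let $\bar r=\mathcal A\bar u-\bar v$. Taking $y=-t_k^2\bar r$, and using (A2) for the left inequality, we get
$$-R\|\bar r\|\le f(\bar u)+g(\bar v)-H^*\le-\tfrac12t_k^2\|\bar r\|^2 .$$
Thus $\|\bar r\|\le2R/t_k^2$, and (4.7) gives $H(P_X(\bar u))-H^*\le2\Gamma R/t_k^2$.

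*Lower bound.* Use (4.3) with $m_0=0$ and with $R/2$ in place of $R$, so that $\rho_k$ is replaced by $\rho=R/(4t_k)$. Set
$$\alpha=\min\Bigl\{\frac\rho{\sqrt n},\frac\gamma{2n}\Bigr\},\qquad\beta=\min\Bigl\{\frac\gamma2,\frac{\Gamma R}{16t_k^2\alpha}\Bigr\}.$$
Conditions (4.1) hold because $n\alpha\le\gamma/2$ and $n\alpha^2\le\rho^2\le\Gamma R/(16t_k^2)$.

By (4.2), $\sum_i\eta_i^{-2}\le2t_k^2/\rho^2$, so $\lambda(v)\le\sqrt2\,t_k\|v\|/\rho$ on $S$. Also $-\phi(v)\le-\langle y^*,v\rangle\le R\|v\|/2$. Hence, on $B\times S$,
$$f(x,0)-f(x,v)\le-\phi(v)+\beta\alpha\lambda(v)\le\Bigl(\frac R2+\frac{\sqrt2}4\Gamma\Bigr)\|v\|\le\Gamma\|v\| .$$
As $P_X(x,v)=(x,0)$, every problem in the family satisfies (4.7). By Lemma 4.2 and $n\alpha\le\beta$, the error is at least
$$\frac{\beta\alpha}2=\min\Bigl\{\frac{\gamma\rho_k}{8\sqrt n},\ \frac{\gamma^2}{8n},\ \frac{\Gamma R}{32t_k^2}\Bigr\}\ge\frac{U_\Gamma}{64}.\qquad\square$$

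The penalty bound (4.7) thus improves on the order $1/(k\sqrt{m+1})$ only when $a\Gamma$ is small compared with $\gamma k/\sqrt{m+1}$. Under (A1)–(A3) alone, each of the two approaches compared in [2] is limited to the order $1/N$. Running the dual one first and the primal one second gives $N^{-3/2}$, and no deterministic use of their oracles has a better dimension-free order.
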